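# Beyond Tournament Pairs: Valued Constraints of Bounded Width with Lists Can Be Optimized in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cohen, Cooper and Jeavons proved that valued constraints with a tournament pair multimorphism can be optimized in polynomial time. We reduce the running time to almost linear, and we enlarge the class.

Let Γ be a fixed finite set of cost functions on a finite domain, with rational or infinite values. Suppose that Γ has bounded width after all unary relations, or *lists*, are added to it. We show that an instance with $m$ constraints from Γ and polynomially bounded integer weights can be solved deterministically in time $m^{1+o(1)}$. This covers every tournament pair, symmetric or not, as well as languages with no tournament polymorphism. Every finite language outside the class can, with lists, encode systems of linear equations modulo 2 in linear size. The main step removes dominated values without determining which values occur in feasible assignments.

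**Keywords:** valued constraint satisfaction, tournament pair, bounded width, submodularity, maximum flow, modular decomposition.

## 1 Introduction

The **valued constraint satisfaction problem** (VCSP) asks for an assignment that minimizes a sum of cost functions, each depending on a few variables. Infinite costs express hard constraints. The difficulty of the problem depends on the set Γ of permitted cost functions, called the *language*.

Cohen, Cooper and Jeavons [10, Theorem 8.3] showed that the problem is tractable whenever Γ has a **tournament pair multimorphism**. This class contains both Horn clauses and submodular functions. Their algorithm solves a feasibility problem for every variable and value, enforces strong 3-consistency, and finally minimizes a submodular function.

Polynomial-time solvability is now well understood. Kolmogorov and Živný [14] classified the languages containing all unary *cost functions*. Their tractable class includes the symmetric tournament pairs, but does not cover the non-symmetric ones. Thapper and Živný [21] showed that every language of *bounded width*, and in particular every tournament pair, is solved by a linear program with variables for all triples of problem variables. The general classification follows from [8, 13, 16, 22]. The algorithm of [13] makes linearly many calls to a feasibility algorithm and then solves a linear program.

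None of these algorithms runs in close to linear time. Such a bound is known for sums of submodular functions of bounded arity [2, 4]. It follows for finite-valued languages with a symmetric tournament pair, since these are submodular in some order of the domain (see [14]).

In this paper we prove an almost-linear bound for every finite language that has bounded width when all unary *relations* are available. Instances with $m$ constraints reduce, in time $m^{1+o(1)}$, to submodular instances on the same variables (Theorem 8.2). For polynomially bounded integer weights they can therefore be solved in time $m^{1+o(1)}$ (Theorem 8.4). Tournament pairs are a special case (Corollary 8.5). Extending the bound to any further language with lists would give an almost-linear algorithm for sparse linear equations modulo 2 (Proposition 3.7).

The main difficulty arises only when some unary cost functions are unavailable. A value $b$ may then *dominate* a value $a$, so that $a$ can be discarded provided that $b$ occurs in a feasible assignment. The algorithm of [10] tests this proviso for every value. Even for Horn clauses of length three, carrying out all these tests in time $O(m^{2-\varepsilon})$ would refute the Strong Exponential Time Hypothesis [12]. We avoid the tests by mapping the whole instance to itself in a way that increases no cost and shrinks every list containing a dominated value.

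Several ingredients come from earlier work. Our consistency notion is a form of Kozik's $pq$-consistency [15], expressed by an implication graph as for 2-SAT [1]. The use of terminal components follows Bulatov [5, 7], and obtaining a retraction from an auxiliary instance is an idea of Maróti [17]. Graphs on pairs of values were used by Takhanov [20] and in [14]. Ordering a tournament through its modular decomposition is the method of [10].

Section 2 introduces the consistency notion, and Section 3 introduces valued constraints and domination. Section 4 studies terminal values, which Section 5 uses to find feasible assignments. Sections 6 and 7 show that consistent instances without domination are submodular. Section 8 proves the main theorems. Section 9 gives examples, and Section 10 lists open questions.

## 2 Constraints and consistency

Throughout, the finite domain $D$ and the maximum arity are fixed. Running times refer to a word RAM with logarithmic word length. Operations are applied to tuples coordinatewise. An operation *preserves* a relation if the relation is closed under it, and is *conservative* if it always returns one of its arguments.

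**Definition 2.1** A **CSP instance** consists of variables $v$, each with a **list** $D_v\subseteq D$, and $m$ constraints. A constraint has a scope of distinct variables and a relation contained in the product of their lists. Every variable lies in some scope.

A relation is **subdirect** if its projection onto each coordinate is the whole list. The instance is **arc consistent** if all lists are nonempty and all relations are subdirect.

To *restrict* an instance to sublists is to intersect each relation with the product of those sublists.

**Definition 2.2** A **walk** is a sequence $p=v_0,c_1,v_1,\dots,c_k,v_k$ in which the scope of the constraint $c_i$ contains $v_{i-1}$ and $v_i$. These two variables may be equal.

Take a separate copy of each $c_i$, and identify the copies of $v_i$ in $c_i$ and $c_{i+1}$. The solutions of the resulting instance are the **realizations** of $p$. They form a relation $Q_p$, whose coordinates we call **positions**. The **ends** of a realization are its values at $v_0$ in $c_1$ and at $v_k$ in $c_k$.

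A closed walk at $v$ is **reflexive** if it has a realization with ends $(a,a)$ for every $a\in D_v$.

We write $pq$ for concatenation and $p^{-1}$ for reversal. The set $A+p$ consists of the final ends of the realizations that start in $A$.

In an arc consistent instance, $Q_p$ is subdirect, and its projection onto two positions is the set of ends of the walk joining them. An operation that preserves the constraints also preserves $Q_p$.

**Definition 2.3** The **implication graph** has a node $(v,A)$ for every $A\subseteq D_v$. It has an arc from $(v,A)$ to $(w,B)$ if, in some constraint containing $v$ and $w$, every tuple $t$ with $t_v\in A$ has $t_w\in B$. The case $v=w$ is included.

An instance is **consistent** if it is arc consistent and no strong component of this graph contains two different nodes of the same variable.

We number the strong components in topological order, and call the number of the component of $(v,A)$ its **label**. Labels can be computed in time $O(m)$. Note that $(v,A)$ reaches $(w,B)$ exactly when $A+p\subseteq B$ for some walk $p$ from $v$ to $w$.

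**Lemma 2.4** *An arc consistent instance is consistent if and only if, for any closed walks $p,q$ at the same variable, $(pq)^jp$ is reflexive for some $j$.*

**Proof:** Suppose that the instance is consistent. Put $r=pq$, fix $a\in D_v$, and let $S=\bigcup_{i\ge0}(\{a\}+r^i)$. Since $S+r\subseteq S$, the nodes $(v,S)$ and $(v,S+r)$ reach each other. Hence $S+r=S$, and $a\in\{a\}+r^k$ for some $k\ge1$. By taking a common multiple, we may use one $k$ for all $a$.

The sets $\{a\}+r^{ki}$ increase with $i$, so $A=\{a\}+r^{k|D|}$ satisfies $A+r^k=A$. Thus $(v,A)$ and $(v,A+p)$ reach each other, and $a\in A=A+p$. So $j=k|D|$ works.

Conversely, suppose that $A+p\subseteq B$ and $B+q\subseteq A$. Then $A+(pq)^jp\subseteq B$, and reflexivity gives $A\subseteq B$. By symmetry $A=B$. ∎

**Lemma 2.5** *In a consistent instance, choose nonempty sublists $E_v\subseteq D_v$. Suppose that for every walk $p$ and every $z\in Q_p$, some $z'\in Q_p$ has all its entries in the sublists and retains every entry of $z$ that was already in its sublist. Then the restriction to the sublists is consistent.*

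**Proof:** The hypothesis for walks of length one gives arc consistency. Every reflexive walk stays reflexive, so Lemma 2.4 applies. ∎

**Theorem 2.6 ([9])** *The strong components of a digraph with $O(m)$ vertices, undergoing $O(m)$ arc insertions, can be maintained explicitly and deterministically in total time $m^{1+o(1)}$.*

**Proposition 2.7** *In time $m^{1+o(1)}$ one can delete values that occur in no solution, until either a list is empty or the instance is consistent.*

**Proof:** Maintain a digraph on all pairs $(v,A)$ with $A\subseteq D$. Examine each constraint at the start, and again whenever one of its lists shrinks. On each examination, delete the values that have no supporting tuple, and insert all new implications that hold in the current relation. Each constraint is examined $O(1)$ times.

Whenever $(v,A)$ and $(v,B)$ enter the same strong component, delete $A\mathbin\triangle B$ from $D_v$. Every solution satisfies all the inserted implications, so no solution is lost.

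To detect these events, scan the smaller component in each merger reported by Theorem 2.6. For each of its nodes, check the $O(1)$ nodes of the same variable. This takes total time $O(m\log m)$. The implication graph of the final instance is a subgraph of the maintained graph, so that instance is consistent unless a list is empty. ∎

## 3 Valued constraints and stable operations

Let Γ be a fixed finite set of cost functions $\phi:D^k\to\mathbb Q_{\ge0}\cup\{\infty\}$. We write $\mathrm{Feas}(\phi)$ for the set of tuples of finite cost, and $\mathrm{Opt}(\phi)$ for those of least finite cost. We close Γ under identification of arguments, so that scopes may be taken to have distinct variables.

**Definition 3.1** An instance of **VCSP(Γ) with lists** has variables with lists and $m$ constraints. Each constraint has a scope, a function $\phi\in\Gamma$ and an integer weight $w\ge0$. The task is to minimize the sum of the terms $w\phi$ over assignments from the lists, where $0\cdot\infty=\infty$.

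The relations $\mathrm{Feas}(\phi)$, restricted to the lists, form a CSP instance. The terms of Section 2 refer to this instance.

**Definition 3.2** The set $\langle\Gamma\rangle$ consists of the functions obtained from such instances, with rational weights allowed, by selecting a tuple of variables and minimizing over the others. An operation is **stable** if it preserves $\mathrm{Opt}(\psi)$ for every $\psi\in\langle\Gamma\rangle$.

Stable operations include the projections and are closed under composition. They are conservative because lists are available. They preserve $\mathrm{Feas}(\psi)$ because weights may be zero.

**Lemma 3.3** *A nonempty relation preserved by all stable operations equals $\mathrm{Opt}(\psi)$ for some $\psi\in\langle\Gamma\rangle$.*

**Proof:** By Geiger's theorem [11], the relation can be defined from relations $\mathrm{Opt}(\psi)$ using conjunction, equality and projection. Replace these by summation, identification of variables and minimization. ∎

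**Definition 3.4** The language Γ has **bounded width with lists** if, for every two-element set $\{a,b\}\subseteq D$, one of the following holds:

- some stable binary operation is commutative on $\{a,b\}$;
- some stable ternary operation acts as the majority operation on $\{a,b\}$.

By [6] and [21, Lemma 2.9 and Theorem 3.3], this says that Γ together with all unary relations has bounded valued relational width. We use only the definition given here.

**Example 3.5** A *tournament operation* is a conservative commutative binary operation. Two such operations form a *tournament pair multimorphism* $\langle f,g\rangle$ of $\phi$ if
$$\phi(f(s,t))+\phi(g(s,t))\le\phi(s)+\phi(t)\qquad\text{for all }s,t.\tag{1}$$
If (1) holds throughout Γ, then it holds throughout $\langle\Gamma\rangle$. Applying it to optimal tuples shows that $f$ is stable. Hence Γ has bounded width with lists. □

The next statement is Bulatov's result on choosing uniform operations in a conservative clone, in the case without affine pairs.

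**Proposition 3.6 ([6, 7])** *If Γ has bounded width with lists, there are stable operations $x\cdot y$ and $h(x,y,z)$ with the following behaviour on each two-element set.*

1. *If some stable binary operation is commutative on the set, then so is $\cdot$, and $h(x,y,z)=(x\cdot y)\cdot z$.*
2. *Otherwise $x\cdot y=x$, and $h$ is the majority operation.*

We write $a\to b$ if $a\ne b$ and $a\cdot b=b$. This digraph has exactly one arc on each pair of the first kind, and none on pairs of the second kind.

**Proposition 3.7** *If Γ does not have bounded width with lists, then solvability of linear equations modulo 2, with at most three variables per equation, reduces in linear time to VCSP(Γ) with lists and bounded weights.*

**Proof:** Take a pair that violates Definition 3.4 and identify it with $\{0,1\}$. By Post's classification [19], an idempotent Boolean clone containing none of min, max and majority consists of sums of an odd number of arguments modulo 2. These preserve every linear equation.

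By Lemma 3.3, each solvable equation in at most three variables is therefore the optimal set of a fixed gadget. A system of such equations is solvable exactly when the sum of its gadgets attains the sum of their minima. ∎

From now on Γ has bounded width with lists. All finite tables that depend only on Γ are built into our algorithms.

**Definition 3.8** For $a\ne b$, we say that $b$ **dominates** $a$, written $a\rightarrowtail b$, if no unary $u\in\langle\Gamma\rangle$ has $u(a)<u(b)<\infty$. Put $a\triangleleft b=b$ if $a\rightarrowtail b$, and $a\triangleleft b=a$ otherwise. A subset of $D$ is **free** if none of its elements dominates another.

Domination need not be transitive, and it may have cycles. If $\{a,b\}$ is free, then every rational function on $\{a,b\}$, extended by $\infty$, belongs to $\langle\Gamma\rangle$ up to an additive constant.

**Lemma 3.9** *If $\psi\in\langle\Gamma\rangle$ and $s,t\in\mathrm{Feas}(\psi)$, then $\psi(s\triangleleft t)\le\psi(s)$.*

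**Proof:** Let $J=\{i:s_i\rightarrowtail t_i\}$, and restrict $\psi$ to $\prod_i\{s_i,t_i\}$. For each $i\notin J$ with $s_i\ne t_i$, add a large multiple of a unary function that is finite on both values and prefers $s_i$. Every minimizer now agrees with $s$ outside $J$, and $t$ is still feasible.

Fix the coordinates $i\in J$ to $t_i$, one at a time. No step changes the minimum. Indeed, minimizing over all coordinates except $i$ gives a unary member of $\langle\Gamma\rangle$. It is finite at $t_i$, because $t$ is feasible, so it is not smaller at $s_i$.

Thus $s\triangleleft t$ is a minimizer. The added terms have the same value at $s$ and at $s\triangleleft t$. ∎

## 4 Terminal values

Let $H$ be a loopless digraph on $D$. Put $a*b=b$ if $(a,b)$ is an arc of $H$, and $a*b=a$ otherwise. We shall use this section twice, with $*$ equal to $\cdot$ and to $\triangleleft$.

Let $\mathcal P$ be a consistent CSP instance whose relations are preserved by $*$. Reachability between values is always taken within the relevant list. A **terminal set** of $v$ is a strong component of $H[D_v]$ with no outgoing arc.

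**Lemma 4.1** *Let $Q$ be a subdirect relation preserved by $*$, let $z\in Q$, and let $b$ be reachable from $z_i$.*

1. *Some $z'\in Q$ has $z'_i=b$, with each $z'_j$ reachable from $z_j$.*
2. *Some $z'\in Q$ has all entries in terminal sets, with each $z'_j$ reachable from $z_j$ and $z'_i$ reachable from $b$.*

**Proof:** To move entry $i$ along an arc to $c$, replace $z$ by $z*s$, where $s\in Q$ has $s_i=c$. Every other entry stays fixed or follows an arc. This proves the first part. For the second, continue by moving each entry in turn into a terminal set. An entry never leaves a terminal set. ∎

**Definition 4.2** The **terminal instance** $\mathcal P^H$ has a variable $(v,C)$, with list $C$, for each terminal set $C$ of $v$. For each relation $R$ of $\mathcal P$ on $(v_1,\dots,v_k)$, it has the constraint $R\cap\prod_iC_i$ on $((v_1,C_1),\dots,(v_k,C_k))$ whenever this intersection is nonempty.

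The terminal instance has $O(m)$ constraints.

**Proposition 4.3** *The instance $\mathcal P^H$ is consistent. If $\rho$ is any solution of it, then the restriction of $\mathcal P$ to the lists*
$$E_v=\{\rho(v,C): C\text{ is a terminal set of }v\}$$
*is consistent, and no $E_v$ contains an arc of $H$.*

**Proof:** By Lemma 4.1, $\mathcal P^H$ is arc consistent and each of its variables occurs in a constraint. A closed walk $p$ at $(v,C)$ projects to a closed walk $\bar p$ at $v$. By Lemma 2.4, it suffices to show that $p$ is reflexive whenever $\bar p$ is.

For $b\in C$, let $s^b$ realize $\bar p$ with ends $(b,b)$. Let $z$ realize $p$, with ends $(a,a')$. Then $z*s^b$ also realizes $p$, and has ends $(a*b,a'*b)$.

If $a\ne a'$, take $b$ to be the successor of $a$ on a shortest path to $a'$. The new ends are $(b,b)$ or $(b,a')$, so repetition makes the ends equal. Equal ends can then be moved together to any element of $C$. Hence $p$ is reflexive.

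For the second statement, take a realization of a walk in $\mathcal P$. Move its entries into terminal sets by Lemma 4.1, and replace each entry by the value of $\rho$ on its terminal set. The result is a realization, because $\rho$ solves $\mathcal P^H$. Any entry that began in $E_v$ ends with its original value. So Lemma 2.5 applies. Finally, no arc joins two different terminal sets. ∎

## 5 Finding a feasible assignment

In this section an *algebra* is a subset of $D$ with the operations $\cdot$ and $h$, or a quotient of such a subset by a congruence. On two congruence classes the operations behave as they do on any two representatives. Thus each pair in a quotient also has one of the two behaviours in Proposition 3.6.

An algebra is *strong* if its digraph $\to$ is strongly connected. It is *simple* if it has at least two elements and only the two trivial congruences.

For tournaments the next lemma is due to Bulatov [5]. Its proof uses an argument from absorption theory [3].

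**Lemma 5.1** *Let $Q\subseteq C_1\times\dots\times C_k$ be subdirect and preserved by $\cdot$ and $h$, where each $C_i$ is simple and strong. If no projection onto two different coordinates is a bijection, then $Q$ is the full product.*

**Proof:** First consider a subdirect relation $S\subseteq X\times C$ preserved by both operations, where $C$ is strong and $X$ is a product of strong algebras. Write $N(x)=\{c:(x,c)\in S\}$.

*(a) If $N(x)=C$ for some $x$, then $S$ is full.* Let $x'$ arise from $x$ by following an arc in one coordinate. If $c\in N(x')$ and $c\to c'$, then $(x',c)\cdot(x,c')=(x',c')$. So $N(x')=C$. Every element of $X$ is reached by such steps.

*(b) If every two elements of $C$ lie in a common $N(x)$, then $S$ is full.* Suppose that every $j\ge2$ elements do so. Fix distinct $a_1,\dots,a_j$, and let $Z$ be the union of the sets $N(x)$ containing them all. Suppose that $N(x)\supseteq\{a_1,\dots,a_j,c\}$ and $c\to c'$. For $i=1,2$, choose $y_i$ with $N(y_i)\supseteq\{a_i,a_3,\dots,a_j,c'\}$.

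Put $y=x\cdot y_1$ if $a_1\to a_2$, put $y=x\cdot y_2$ if $a_2\to a_1$, and put $y=h(x,y_1,y_2)$ otherwise. In each case $N(y)\supseteq\{a_1,\dots,a_j,c'\}$. Thus $Z$ is closed under arcs, so $Z=C$. Induction on $j$ reduces the claim to (a).

*(c) If $C$ is simple and $S$ is not full, then every $N(x)$ is a singleton.* Let $T$ relate two elements when they lie in a common $N(x)$. The relational powers of $T$ are reflexive, symmetric and preserved by the operations. In particular, the transitive closure of $T$ is a congruence. If $T$ is not equality, then $T^{2^j}=C^2$ for some $j$. Repeated use of (b) shows that $T^{2^{j-1}},\dots,T$ and finally $S$ are full.

We now use induction on $k$, the case $k=1$ being trivial. All projections of $Q$ onto $k-1$ coordinates are full. If $Q$ is not full, then by (c) any $k-1$ entries determine the remaining one. For $k=2$ this makes $Q$ a bijection, which is excluded.

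For $k\ge3$, fix all entries after the third. Take a tuple $(a,b,c)$ and an arc $a\to a'$. There are tuples $(a',b',c)$ and $(a',b,c')$, with $b'\ne b$ and $c'\ne c$. Multiplying $(a,b,c)$ by each of them and using uniqueness gives $b\to b'$ and $c\to c'$. But then $(a',b',c)\cdot(a',b,c')=(a',b',c')$, contrary to uniqueness. ∎

To **shrink** a consistent instance is to find a consistent restriction in which every list with more than one element has become smaller. In the next two lemmas all relations are preserved by $\cdot$ and $h$.

**Lemma 5.2** *A consistent instance whose lists are strong can be shrunk in time $O(m)$.*

**Proof:** On each list with more than one element, take a maximal proper congruence. Its classes have distinct labels. Choose the class with the least label. We verify the hypothesis of Lemma 2.5, ignoring positions with singleton lists.

Replace each entry of $Q_p$ by its class. Put two positions in the same *group* if the projection onto them is a bijection. Such a bijection respects arcs, since it is preserved by $\cdot$. Classes matched by it reach each other in the implication graph, so they have equal labels. Hence it matches the chosen classes. By Lemma 5.1, the classes in different groups can be prescribed independently.

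Given $z\in Q_p$, choose $s\in Q_p$ as follows. In a group where $z$ has the chosen class, give $s$ a class with an arc into the chosen class. In any other group, give $s$ the next class on a shortest path from the class of $z$ to the chosen class.

Then $z\cdot s$ equals $z$ on groups of the first kind, and is closer to the chosen class on the others. Repetition gives the required $z'$. ∎

**Lemma 5.3** *A consistent instance whose lists contain no arc of $\to$ can be shrunk in time $O(m)$.*

**Proof:** Here $h$ is a majority operation on every list. Call a nonempty subset of a list, or of a relation, *convex* if it contains $h(x,y,z)$ whenever it contains two of $x,y,z$. Singletons are convex, and if $A$ is convex then so is $A+p$.

Pairwise intersecting convex sets have a common element. For three or more sets, choose by induction elements $x_1,x_2,x_3$ such that $x_i$ lies in all the sets except possibly the $i$th. Then $h(x_1,x_2,x_3)$ lies in them all.

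We build a family $\mathcal F$ of nodes, initially empty. Consider in turn each variable $v$ with $|D_v|>1$. If $\mathcal F$ contains no proper subset of $D_v$ at $v$, choose the proper convex set $A\subset D_v$ of greatest label. Add $(v,A)$ and all its images $(w,A+p)$. A search along single steps adds each node only once, so the total time is $O(m)$.

The sets of $\mathcal F$ at any one variable intersect pairwise. Otherwise, consider the first addition after which this fails. Some new set $A+p$ is then disjoint from a set $B$ of $\mathcal F$. The set $A'=B+p^{-1}$ belongs to $\mathcal F$ at $v$ and is disjoint from $A$. It is a proper subset, so it is new. Hence $(v,A)$ reaches $(v,A')$, and consistency gives $A'$ a greater label, a contradiction.

Let $E_v$ be the intersection of $D_v$ with the sets of $\mathcal F$ at $v$. It is nonempty, and it is proper when $|D_v|>1$. Given $z\in Q_p$, consider the following convex subsets of $Q_p$:

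- $\{z':z'_i=z_i\}$, for each position $i$ at which $z_i$ lies in its sublist;
- $\{z':z'_j\in B\}$, for each position $j$ and each set $B$ of $\mathcal F$ at its variable.

Two subsets of the first kind share $z$. A subset of the second kind meets every other subset, because the image of $B$ along the walk joining the two positions belongs to $\mathcal F$. So all the subsets have a common element, and Lemma 2.5 applies. ∎

**Proposition 5.4** *A consistent CSP instance whose relations are preserved by $\cdot$ and $h$ has a solution, which can be found in time $O(m)$.*

**Proof:** We use induction on the largest list size. If all lists are singletons, arc consistency gives a solution.

Otherwise form the terminal instance for $\to$. It is consistent and has strong lists. Shrink it by Lemma 5.2 and solve it by induction. Proposition 4.3 now gives a consistent restriction of the original instance whose lists contain no arcs. Shrink this by Lemma 5.3 and solve it by induction.

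The recursion has depth at most $|D|$, and the total size grows by a constant factor at each level. ∎

## 6 Cost functions on free lists

Suppose that each list carries a tournament, possibly a different one for each variable. Let $f$ return the head of an arc and $g$ its tail, with $f(a,a)=g(a,a)=a$. A function **respects** the tournaments if it satisfies (1). When the tournaments are total orders, this is submodularity.

**Definition 6.1** Put $B(s,t)=\prod_i\{s_i,t_i\}$. Two distinct tuples $s,t\in\mathrm{Feas}(\phi)$ form an **edge** of $\phi$ if, after adding suitable finite rational unary functions to $\phi$, they are the only minimizers on $B(s,t)$. The edge is **monotone** if $f(s,t)\in\{s,t\}$.

The next lemma is a version of a familiar polyhedral criterion for submodularity.

**Lemma 6.2** *A function respects the tournaments if and only if all its edges are monotone.*

**Proof:** Unary functions satisfy (1) with equality. So if $\phi$ satisfies (1), the minimizers in Definition 6.1 are closed under $f$, and the edge is monotone.

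Conversely, take distinct feasible $s,t$. Identify $B(s,t)$ with a Boolean cube in which all arcs run from 0 to 1, and let $\mu$ be its centre. By linear programming duality there is an affine function $L\le\phi$ on the cube such that $\mu$ lies in the convex hull of $F=\{z:\phi(z)=L(z)\}$.

Each edge of the polytope $\mathrm{conv}\,F$ is the set of minimizers of a small linear perturbation of $\phi-L$. It is therefore an edge of $\phi$, and its endpoints are comparable.

Choose $z\in F$ with greatest coordinate sum. All its neighbours in the polytope lie below it, so $z$ maximizes every coordinate on $F$. Since $\mu\in\mathrm{conv}\,F$, it follows that $z=f(s,t)$. Similarly $g(s,t)\in F$. Hence
$$\phi(f(s,t))+\phi(g(s,t))=2L(\mu)\le\phi(s)+\phi(t).\qquad∎$$

Call a free pair **rigid** if it carries no arc of $\to$.

**Lemma 6.3** *Let $\{a,b\}$ be rigid, let $\{c,d\}$ be a free pair, and let $\chi\in\langle\Gamma\rangle$ have $\mathrm{Feas}(\chi)\subseteq\{a,b\}\times\{c,d\}$.*

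1. *If $\mathrm{Opt}(\chi)=\{(a,c),(b,d)\}$, then $\mathrm{Feas}(\chi)=\mathrm{Opt}(\chi)$.*
2. *The relation $\mathrm{Feas}(\chi)$ does not have exactly three tuples.*

**Proof:** No stable binary operation is commutative on $\{a,b\}$, so all stable operations preserve $\{(a,b),(b,a)\}$. In the first part, they therefore preserve its composition with $\mathrm{Opt}(\chi)$, which is $\{(b,c),(a,d)\}$. By Lemma 3.3, this relation is $\mathrm{Opt}(\eta)$ for some $\eta\in\langle\Gamma\rangle$.

On $\{a,b\}^2$ put $\xi(x,y)=\min_z(\chi(x,z)+\eta(y,z))$. After subtracting a constant, $\xi$ is zero at $(a,b)$ and $(b,a)$, and positive elsewhere. If $\chi$ has a third feasible tuple, then $\xi(a,a)$ or $\xi(b,b)$ is finite. By symmetry assume that $\xi(a,a)\le\xi(b,b)$.

The three permutations of $(a,a,b)$ now minimize $\xi(x,y)+\xi(y,z)+\xi(x,z)$, whereas $(a,a,a)$ does not. This contradicts the stability of $h$.

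For the second part, suppose that there are exactly three feasible tuples. Set all weights to zero. Two of the tuples differ in both coordinates, and unary costs on the two free pairs can make them the only minimizers. This contradicts the first part. ∎

**Lemma 6.4** *Let $\psi\in\langle\Gamma\rangle$ be restricted to free lists, and let $\{s,t\}$ be an edge of $\psi$. Suppose that $s$ and $t$ differ at distinct positions $i$ and $j$, and that $\{s_i,t_i\}$ is rigid. Then no feasible tuple $z$ has $(z_i,z_j)\in\{(s_i,t_j),(t_i,s_j)\}$.*

**Proof:** Call such a tuple *crossed*. Suppose that one exists, and choose $z$ with the fewest entries $z_k\notin\{s_k,t_k\}$.

If $z\in B(s,t)$, restrict $\psi$ to $B(s,t)$ and add the unary functions of Definition 6.1. These are available because the lists are free. Minimizing over all positions except $i,j$ contradicts Lemma 6.3(1).

Otherwise fix $k$ with $z_k\notin\{s_k,t_k\}$, and let $R=\mathrm{Feas}(\psi)\cap\prod_l\{s_l,t_l,z_l\}$. By the choice of $z$, every crossed tuple of $R$ has $k$th entry $z_k$. By Lemma 6.3(2), applied to the projection onto $i,j$, both kinds of crossed tuple occur in $R$.

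Let $R'$ consist of the tuples of $R$ with $k$th entry in $\{s_k,z_k\}$. Its projection onto $i,k$ contains $(s_i,z_k)$, $(t_i,z_k)$ and $(s_i,s_k)$. By Lemma 6.3(2), it also contains $(t_i,s_k)$.

On $R'$, charge 1 for the value $z_k$ and 0 for $s_k$ at position $k$. Minimize over all positions except $i,j$. The resulting function is zero at $(s_i,s_j)$ and $(t_i,t_j)$, and one at the other two pairs. This contradicts Lemma 6.3(1). ∎

**Proposition 6.5** *In a consistent instance with free lists, one can extend $\to$ to a tournament on each list, in time $O(m)$, so that the cost function of every constraint respects these tournaments.*

**Proof:** An edge $\{s,t\}$ of a constraint is the optimal set of a member of $\langle\Gamma\rangle$. So it contains $s\cdot t$ and $t\cdot s$. If some pair $\{s_i,t_i\}$ carries an arc, these two products agree at $i$ and hence are equal. Then all pairs on which $s,t$ differ carry arcs, and the edge is monotone for every extension. In the remaining edges, all these pairs are rigid.

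Form a graph on the triples $(v,a,b)$, where $(a,b)$ is an ordered rigid pair in $D_v$. For each remaining edge, taken in either order $(s,t)$, join $(v,s_v,t_v)$ to $(w,s_w,t_w)$ whenever $s,t$ differ at both $v$ and $w$. Reversing all pairs is an automorphism of this graph.

Suppose that a path joins $(v,a,b)$ to $(v,b,a)$. It follows a closed walk $p$. By Lemma 2.4, some odd power $q$ of $p$ is reflexive, and $q$ also carries a path from $(v,a,b)$ to $(v,b,a)$.

Let $\psi$ be the sum of the cost functions along $q$, as a function of the positions of $q$. The edges on the path combine into two realizations $S,T$, with ends $(a,b)$ and $(b,a)$. These form an edge of $\psi$. Indeed, add the unary functions for all the steps. A minimizer on $B(S,T)$ must then agree with $S$ or $T$ at each step, and consecutive steps share a position where $S$ and $T$ differ. Reflexivity gives a realization with ends $(a,a)$, contrary to Lemma 6.4.

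So reversal pairs off the components of the graph. Select one component from each pair, and put $a\to b$ in $D_v$ when $(v,a,b)$ is selected. Every edge is now monotone, and Lemma 6.2 applies. ∎

## 7 Modular decomposition and total orders

A **module** of a tournament is a nonempty set $M$ such that, for each vertex outside $M$, all arcs between that vertex and $M$ have the same direction. We use these standard facts about a strongly connected module $P$ with $|P|>1$ (see [10, Section 6] and [18]).

- The maximal proper modules of $P$, called its **children**, partition $P$.
- The quotient tournament on the children is strongly connected and has only trivial modules.
- A module that meets $P$ either contains $P$ or lies within one child.

The next lemma is a variant of [10, Proposition 7.13].

**Lemma 7.1** *Let $\psi$ respect tournaments on $D_1$ and $D_2$, and let $R=\mathrm{Feas}(\psi)$ be subdirect. Write $N$ for neighbourhoods in the bipartite graph $R$. Suppose that $\mathrm{Opt}(\psi)=\{(a,c),(b,d)\}$, where $c\ne d$ and $a,b$ are distinct elements of a strongly connected module $P$.*

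*Then $N(P)$ is a strongly connected module, and its children are the sets $N(A)$ for the children $A$ of $P$. Moreover, for $(x,y)\in R$, we have $x\in A$ if and only if $y\in N(A)$.*

**Proof:** Closure of $R$ under $f$ and $g$ gives:
$$\text{if }(x,y),(x',y')\in R\text{ and }(x',y)\notin R,\text{ then }x\to x'\iff y\to y'.\tag{2}$$
Thus $N(y)$ is a module for each $y\in D_2$.

Suppose that $N(e)\supseteq P$ for some $e\in D_2$. For $y\in\{c,d\}$, consider $\psi(x,y)-\psi(x,e)$ as a function of $x\in P$. By (1), it is non-decreasing along every arc, or non-increasing along every arc. So it is constant on $P$, and it is finite because $N(y)$ meets $P$. It follows that $\psi(a,c)+\psi(b,d)=\psi(a,d)+\psi(b,c)$, contrary to the description of $\mathrm{Opt}(\psi)$.

Hence each $N(y)$ that meets $P$ lies in one child. This proves the last assertion.

Let $M$ be $P$ or one of its children. For $y'\notin N(M)$ choose $x'\in N(y')$. Then $x'\notin M$, and by (2) every arc between $N(M)$ and $y'$ has the direction of the arcs between $M$ and $x'$. So $N(M)$ is a module.

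It also follows that the tournament on the sets $N(A)$ is isomorphic to the quotient of $P$. This quotient is strongly connected and has only trivial modules. Therefore $N(P)$ is strongly connected, with children $N(A)$. ∎

**Proposition 7.2** *In a consistent instance with free lists, one can totally order each list, in time $O(m)$, so that every constraint is submodular.*

**Proof:** Take the tournaments of Proposition 6.5, and order each list recursively. If the current set is not strongly connected, arrange its strong components in the direction of the arcs. If it is strongly connected and is not a singleton, arrange its children by increasing label. Then order each part.

Every strongly connected module with more than one element is met in this recursion. An arc can be reversed only if its ends lie in different children of such a module.

Let $\{s,t\}$ be an edge of a constraint. By Lemma 6.2, we may assume that $s_i\to t_i$ wherever the tuples differ. If none of these arcs is reversed, the edge stays monotone. Suppose that the arc at position $i$ is reversed. Then $s_i\in A$ and $t_i\in A'$ for different children $A,A'$ of a strongly connected module.

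Let $j$ be another position at which $s,t$ differ. Add the unary functions of Definition 6.1, extended by large finite values on the rest of each list. Minimize over all positions except $i,j$. The resulting function satisfies the hypotheses of Lemma 7.1.

Hence $s_j\in N(A)$ and $t_j\in N(A')$, and these sets are children of a strongly connected module. They have the same labels as $A$ and $A'$, because the constraint gives implications in both directions. So the arc at $j$ is reversed too.

Every edge is therefore monotone in the total orders, and Lemma 6.2 completes the proof. ∎

## 8 Bounded width with lists gives almost-linear time

It remains to make the lists free. We first construct a submodular restriction of the instance. This restriction is used only as a source of feasible tuples, so we need not show that it contains an optimal assignment.

**Proposition 8.1** *Given a consistent instance, one can find in time $O(m)$ a consistent restriction with the same optimum, in which every list that was not free has become smaller. The restriction does not depend on the weights.*

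**Proof:** By Lemma 3.9, the operation $\triangleleft$ preserves all constraint relations. In this proof, reachability and terminal sets refer to $\rightarrowtail$.

*Stage 1: a submodular restriction.* The terminal instance is consistent by Proposition 4.3. Its relations are preserved by $\cdot$ and $h$, so Proposition 5.4 finds a solution $\rho$. The lists $E_v$ of Proposition 4.3 are free and give a consistent restriction. Order them by Proposition 7.2. Each constraint relation, restricted to these lists, is then closed under coordinatewise minimum.

*Stage 2: a map that preserves feasibility.* For $a\in D_v$ define
$$\tau_v(a)=\min\{\rho(v,C): C\text{ is a terminal set reachable from }a\}.$$
This map takes values in $E_v$, fixes $E_v$ pointwise, and is constant on each strong component.

We claim that $\tau(t)\in R$ for every constraint relation $R$ and every $t\in R$. Fix a coordinate $i$. By Lemma 4.1, move all entries of $t$ into terminal sets, with entry $i$ going into the terminal set that contains $\tau(t)_i$. Apply $\rho$.

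The result is a tuple $t^i\in R$ with entries in the lists $E_v$. It satisfies $t^i\ge\tau(t)$, with equality at coordinate $i$. Hence $\tau(t)=\min_i t^i\in R$.

*Stage 3: deletion.* Put
$$\sigma_v(a)=a\triangleleft\tau_v(a),\qquad X_v=\{a\in D_v:a\rightarrowtail\tau_v(a)\}.$$
The set $X_v$ is disjoint from $E_v$. The map $\sigma_v$ sends $X_v$ into $E_v$ and fixes all other values.

By Stage 2 and Lemma 3.9, $\phi(\sigma(t))\le\phi(t)$ for every feasible tuple $t$ of every constraint. So deleting all the sets $X_v$ preserves the optimum, whatever the weights. Applying $\sigma$ to realizations shows, by Lemma 2.5, that the restriction is consistent.

*Stage 4: progress.* Suppose that $D_v$ is not free. If some terminal set $C$ has more than one element, then some $a\in C$ has an arc to $\rho(v,C)=\tau_v(a)$. Thus $a\in X_v$.

Otherwise all terminal sets are singletons, and some strong component is not terminal. Let $K$ be the last such component in a topological order. Every arc leaving $K$ enters a terminal singleton. The map $\tau_v$ has a constant value $e$ on $K$, and $e$ is reachable from $K$. So some $a\in K$ has an arc directly to $e$, and again $a\in X_v$. ∎

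**Theorem 8.2** *Let Γ be a fixed finite language that has bounded width with lists. Given an instance with $m$ constraints, a deterministic algorithm running in time $m^{1+o(1)}$ either reports that no assignment has finite cost, or finds nonempty, totally ordered sublists such that:*

1. *some optimal assignment takes its values in the sublists and has finite cost;*
2. *every constraint is submodular on the sublists.*

*The sublists and their orders do not depend on the weights.*

**Proof:** Apply Proposition 2.7. If no list becomes empty, the instance is consistent, and it is feasible by Proposition 5.4. After at most $|D|-1$ applications of Proposition 8.1, all lists are free. Now apply Proposition 7.2. ∎

The last step combines the reduction to maximum flow of [2, Theorem 1.1 and Corollary 1.2] with the deterministic flow algorithm of [4].

**Theorem 8.3 ([2, 4])** *A sum of $m$ submodular set functions, each depending on $O(1)$ elements and taking nonnegative integer values bounded by a polynomial in $m$, can be minimized deterministically in time $m^{1+o(1)}$.*

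**Theorem 8.4** *Let Γ be a fixed finite language that has bounded width with lists. Instances of VCSP(Γ) with lists, having $m$ constraints and integer weights bounded by a polynomial in $m$, can be solved deterministically in time $m^{1+o(1)}$.*

**Proof:** Scale Γ to integer values and apply Theorem 8.2. Encode a tuple $t$ by the set $S_t=\{(v,a):a\le t_v\}$, where $v$ ranges over its scope and $a$ over the final list of $v$. This encoding takes minimum and maximum to intersection and union.

Let $K$ exceed the sum, over all constraints, of their largest finite weighted costs. For a constraint $c$ with term $w\phi$, let $U_c$ be the set of all pairs $(v,a)$ on its scope. Define
$$F_c(S)=\min_t\bigl(w\phi(t)+K\,|(S\cap U_c)\mathbin\triangle S_t|\bigr).$$
The expression in brackets is jointly submodular in $S$ and $t$. Hence $F_c$ is submodular. It is also finite and polynomially bounded.

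On the encoding of a feasible assignment, $\sum_cF_c$ equals the cost of that assignment, which is less than $K$. On every other set it is at least $K$. So Theorem 8.3 finds an optimal assignment. ∎

By Example 3.5, we obtain the following strengthening of the main theorem of [10] for rational costs.

**Corollary 8.5** *If a fixed finite language has a tournament pair multimorphism, then its instances with $m$ constraints and polynomially bounded integer weights can be solved deterministically in time $m^{1+o(1)}$.*

## 9 Examples

**Example 9.1** Arc consistency does not justify deleting dominated values. Let $D=\{\bot,0,1,2\}$. Let $f=g$ be the operation of the tournament with the cycle $0\to1\to2\to0$ and arcs from $\bot$ to the other values. For a language with the multimorphism $\langle f,g\rangle$, each of $0,1,2$ dominates $\bot$.

The relation $\{(\bot,\bot),(0,1),(1,2),(2,0)\}$ is preserved by $f$. Impose it around a cycle whose length is not divisible by 3. The instance is arc consistent, but its only solution is constantly $\bot$. Proposition 2.7 removes the three dominating values. □

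**Example 9.2** Consistency does not identify the values that occur in solutions. The Horn clauses $\neg x\vee y$, $\neg x\vee z$ and $\neg y\vee\neg z$ form a consistent instance, although no solution has $x=1$. □

**Example 9.3** Let $D=\{-1,0,1\}$. Let Γ contain:

- the relations $\pm x\le\pm y$;
- the relation "$x\ne0$ or $y\le z$";
- finitely many finite-valued costs that depend only on the set of nonzero arguments, and do not increase when that set grows.

The operation $M(x,y,z)=\operatorname{sign}(4x+3y+2z)$ is conservative, monotone and odd. It vanishes only when all its arguments vanish. Hence $3\phi(M(r,s,t))\le\phi(r)+\phi(s)+\phi(t)$ for every $\phi\in\Gamma$, and $M$ is stable.

On $\{-1,1\}$ it is the majority operation. On each of the other two pairs, $M(x,y,y)$ is commutative. So Theorem 8.4 applies.

This language has no tournament polymorphism, since it defines $x=-y$. It also lies outside the tractable class of [14], since with arbitrary unary costs it encodes Vertex Cover. □

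## 10 Conclusion

For finite languages of bounded width with lists, including those with a tournament pair multimorphism, every instance reduces in almost-linear time to a submodular instance on the same variables. With polynomially bounded weights, this gives an almost-linear algorithm. By Proposition 3.7, a further language with lists can be added only by solving sparse linear systems modulo 2 equally fast. This is a reduction, and we claim no unconditional lower bound.

Two questions remain. Our constants depend at least exponentially on $|D|$, and we do not know whether this dependence can be made polynomial. Our proof also uses lists in an essential way, so it does not cover languages whose bounded width relies on non-conservative operations. For those languages, we ask whether the basic linear programming relaxation is exact on every consistent instance.
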